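# The Price of Decoupling: Sharp Limits of QKV Normalization for Copying Isotropic Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

HybridNorm normalizes the value vector of every attention head, so that the scale of the value matrix drops out of the gradients of the other weights. We determine what this decoupling costs when attention must copy a token drawn uniformly from the sphere, which Pre-Norm attention does exactly. For $H\ge2$ heads of dimension $k\ge3$ and model dimension $d=Hk$, we prove

$$\Gamma+\sqrt{2k-3}\,\mathrm{err}\ \ge\ \sqrt{(1-1/H)(1-2/k)},$$

where $\Gamma$ is the sensitivity of the output to the scales of the value matrices and $\mathrm{err}$ is the root mean squared error. Under mild regularity, this holds for every normalizer and every decoder that sees only the values. The whole trade-off is attained as $k\to\infty$, and QKV-Norm is optimal at $\Gamma=0$ up to a factor $1+O(1/k)$.

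For scale-invariant heads whose outputs are summed, more heads help only slowly. The optimal squared error is $\Theta(d/(k^2H))$ when $k\mid d$ and $d/k\le H\le d^2/(3k(k+1))$. It is $\Theta(H^{-d/(d-k)})$ for fixed $2\le k<d$ as $H\to\infty$. RMSNorm attains both rates. Finally, for one block with fixed attention weights and no positional encoding, the lower bounds persist, with $2k$ in place of $k$, for averaging a long context with any feed-forward network.

## 1 Introduction

The placement of normalization layers strongly affects how a transformer trains [1]. Pre-Norm normalizes the input of attention, and QK-Norm [2] also normalizes queries and keys. QKV-Norm [3, 4] normalizes queries, keys and values after their projections. HybridNorm, proposed by Zhuo et al. [5], combines per-head QKV-Norm with Post-Norm in the feed-forward network (FFN).

The theoretical case for HybridNorm is gradient decoupling. Under Pre-Norm, with or without QK-Norm, the gradient of the attention output with respect to $W_O$ is proportional to the scale of $W_V$. Under QKV-Norm it does not depend on that scale. Zhuo et al. rank the three designs by how strongly their gradients are coupled, and argue that less coupling gives more stable training.

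This leaves open whether a better normalizer could decouple the gradients and keep the abilities of Pre-Norm. We test this on a basic operation of attention, copying a token. Each normalized head discards a length, but the resulting loss is not obvious. The heads may read oblique subspaces, the normalizer may be redesigned, and a later network may try to infer the missing lengths.

We bound what these changes can achieve for tokens uniform on the sphere. Our contributions are as follows.

- At the standard width $d=Hk$, we prove a trade-off between coupling and copying error for all regular normalizers and decoders. It is asymptotically sharp in the head dimension. Among fully decoupled designs, QKV-Norm can be improved by at most a factor $1+O(1/k)$.
- For sums of scale-invariant heads, we determine the optimal error up to constants in two regimes: from $d/k$ up to order $(d/k)^2$ heads when $k\mid d$, and as $H\to\infty$ in fixed dimension. The lower bounds place no restriction on the size of the weights.
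- For a single block with fixed attention weights, we show that neither content-dependent attention nor an arbitrary FFN removes the loss when the block averages a long context.

Related work is discussed in Appendix A.

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm and $N(v)=v/|v|$, with $N(0)=0$. Up to a constant factor, $N$ is the RMSNorm analyzed in [5]. Tokens are rescaled to unit length, $x$ is uniform on $S^{d-1}$, and $\|g\|^2=\mathbb E|g(x)|^2$. Let $m_n$ be the mean length of a standard Gaussian vector in $\mathbb R^n$. Watson's inequality [6], Jensen's inequality and Stirling's formula give

$$n-\tfrac12\le m_n^2\le n,\qquad m_n^2=n-\tfrac12+O(1/n).\tag{1}$$

**Attention with QKV-Norm.** Head $h$ has key and value matrices $K_h,V_h\in\mathbb R^{k\times d}$ and output matrix $O_h\in\mathbb R^{d\times k}$. On tokens $x_1,\dots,x_s$, the output at the last position is $\sum_hO_h\,\mathrm{head}_h$, where

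$$\mathrm{head}_h=\frac{\sum_j\omega_h(x_j)N(V_hx_j)}{\sum_j\omega_h(x_j)},\qquad \omega_h(x)=\exp\langle q_h,N(K_hx)\rangle.\tag{2}$$

The query $q_h$ may be any Borel function of $x_s$. It absorbs the temperature and the query and key gains, while $O_h$ absorbs the value gain. Under Pre-Norm, with or without QK-Norm, the values are $V_hx_j$.

**Copying.** Suppose that all heads attend to the same token $x$. This holds exactly on a constant sequence and at the first position under a causal mask. The output is then

$$\sum_hO_hV_hx\quad\text{(Pre-Norm)},\qquad\qquad\sum_hO_hN(V_hx)\quad\text{(QKV-Norm)}.$$

With $\lceil d/k\rceil$ heads, Pre-Norm can output $x$ exactly.

## 3 Value Circuits and Scale Coupling

**Value Circuits.** To cover other designs, we call any map

$$f(x)=\Psi(V_1x,\dots,V_Hx),\qquad \Psi:(\mathbb R^k)^H\to\mathbb R^d,\quad V_h\ne0,$$

a *value circuit*. The map $\Psi$ contains the normalizer, the output projection, and any later network that has no other access to $x$. The copying error is $\mathrm{err}(f)=\|f-x\|$.

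**Scale Coupling.** Define

$$D_hf(x)=\frac{d}{dc}\Psi(V_1x,\dots,cV_hx,\dots,V_Hx)\Big|_{c=1},\qquad\Gamma(f)^2=\sum_h\|D_hf\|^2.$$

If $f=\sum_hO_h\varphi(V_hx)$, the derivative of $f$ with respect to $O_h$, in the direction $O_h$, is $O_h\varphi(V_hx)$. Thus $D_hf$ measures how the gradient for the output matrix responds to the scale of the value matrix. The Pre-Norm copy with orthogonal heads has $\Gamma=1$, and QKV-Norm has $\Gamma=0$.

**Regular and Decoupled Circuits.** A circuit is *regular* if $\Psi$ is $C^1$ on $(\mathbb R^k\setminus\{0\})^H$, and $\Psi$ and the $H$ scaling derivatives above are bounded on bounded subsets of this set. This includes RMSNorm with or without a stabilizer $\epsilon$, coordinatewise $\tanh$, and the power normalizers $|v|^\kappa N(v)$ for $0\le\kappa\le1$, each followed by any $C^1$ network.

A circuit is *decoupled* if $\Psi$ is Borel and unchanged by positive rescaling of each argument. Such a circuit has $\Gamma=0$.

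**Remark 1.** The closest earlier result is due to Shevchenko et al. [7], who determine the optimal error of Gaussian autoencoders with a coordinatewise activation and a linear decoder. Their sign activation corresponds to $k=1$. Our normalizers act on vectors, and Theorem 1 allows nonlinear decoders and partial decoupling.

## 4 Theoretical Analysis

### 4.1 Cost of Decoupling at Standard Width

**Theorem 1.** *Let $d=Hk$ with $H\ge2$ and $k\ge3$.*

*(a) Every regular or decoupled value circuit satisfies*

$$\Gamma(f)+\sqrt{2k-3}\;\mathrm{err}(f)\ \ge\ \sqrt{(1-1/H)(1-2/k)}.$$

*(b) For every $\kappa\in[0,1]$, some regular circuit satisfies*

$$\Gamma(f)\le\kappa\sqrt{1-1/H},\qquad\mathrm{err}(f)\le(1-\kappa)\sqrt{\frac{1-1/H}{2k}}+\frac{11}{k}.$$

*(c) Every decoupled circuit satisfies*

$$\mathrm{err}(f)^2\ge\frac{1-1/H}{2k}\Big(1-\frac1{2k-3}\Big).$$

*QKV-Norm with orthogonal heads attains, uniformly in $H$,*

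$$\mathrm{err}(f)^2=1-\frac{Hm_k^2}{m_d^2}=\frac{1-1/H}{2k}\big(1+O(1/k)\big).$$

The proof is in Appendix B. For large $H$ and $k$, an exact copy needs essentially all the coupling of Pre-Norm. Removing a fraction $1-\kappa$ of it costs an error of about $(1-\kappa)/\sqrt{2k}$.

The MoE model of [5] has $d=2048$, $H=16$ and $k=128$. At these dimensions no decoupled circuit has error below $6.03\%$, and QKV-Norm achieves less than $6.05\%$.

### 4.2 Effect of More Heads

Theorem 1 needs a restriction on the width. If consecutive heads read coordinate blocks that overlap in one coordinate, a nonlinear decoder can almost surely recover the ratios of their lengths, and hence $x$. An attention layer, however, adds its heads.

Let $e(d,k,H)$ be the infimum of $\mathrm{err}(f)$ over all

$$f(x)=\sum_{h=1}^Hg_h(V_hx),\qquad g_h(cv)=g_h(v)\ \text{ for all }c>0,\tag{3}$$

with $g_h:\mathbb R^k\to\mathbb R^d$ bounded and Borel. This allows a different scale-invariant normalizer in each head, including LayerNorm. Let $e_{\rm RMS}\ge e$ be the infimum restricted to $g_h=O_hN$.

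**Theorem 2.** *If $d/k\le H\le d^2/(3k(k+1))$, then*

$$e(d,k,H)^2\ge\frac{d}{8Hk(k+1)}.$$

*If $k\mid d$ and $H\ge d/k$, then*

$$e_{\rm RMS}(d,k,H)^2\le\frac{2d}{Hk(2k-1)}.$$

**Theorem 3.** *Let $2\le k<d$. There are $c,C>0$, depending only on $d$, such that for all $H\ge1$,*

$$c\,H^{-\frac{d}{2(d-k)}}\le e(d,k,H)\le e_{\rm RMS}(d,k,H)\le C\,H^{-\frac{d}{2(d-k)}}.$$

The proofs are in Appendix C. No finite sum of scale-invariant heads of dimension $k<d$ copies exactly. In fixed dimension, error $\varepsilon$ takes $\Theta(\varepsilon^{-2(d-k)/d})$ heads, whereas Pre-Norm reaches zero error with $\lceil d/k\rceil$. In both regimes, replacing RMSNorm by another scale-invariant normalizer gains at most a constant factor.

### 4.3 Effect of Attention Scores and the FFN

At the last position, a HybridNorm block computes a function of $x_s$ and the head outputs (2). The same is true of the special first block of HybridNorm$^*$. We allow any such function, and ask it for the mean $\bar x=s^{-1}\sum_jx_j$ of independent uniform tokens. Note that $s\,\mathbb E|\bar x|^2=1$.

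**Theorem 4.** *Fix $H$ heads of the form (2), with every $K_h$ and $V_h$ of rank at least two. For any Borel maps $\Psi_s$,*

$$\liminf_{s\to\infty}\ s\,\mathbb E\big|\Psi_s(x_s,\mathrm{head}_1,\dots,\mathrm{head}_H)-\bar x\big|^2\ \ge\ e(d,2k,H)^2.$$

*In particular, if $d=Hk$ and $H\ge15$, the left side is at least $1/(32k+16)$.*

The proof is in Appendix D. At $d=Hk$, orthogonal heads with $q_h=0$ achieve at most $1/(2k)$, so the order $1/k$ is sharp. Pre-Norm attention with zero queries outputs $\bar x$ exactly.

## 5 Conclusion

For isotropic tokens, removing the scale of the value matrices from the other gradients has an unavoidable cost. At standard width, the best decoupled circuit loses about half a dimension of variance per head, and the normalizer used in HybridNorm nearly attains this optimum. A substantially more accurate copy at this width must restore some coupling, at the rate given by Theorem 1.

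## Appendix A. Related Work

**Normalization in Attention.** Kan et al. [8] and Gu et al. [9] bound growth and sensitivity under different placements of normalization. Menary et al. [3] show that QKV-Norm relaxes a representational constraint of Pre-Norm, while our results identify a constraint that it adds. Tao et al. [10] observe that QK-Norm discards the lengths of queries and keys. We quantify the corresponding loss for values, optimized over weights and normalizers.

**Ridge Functions and Zonoids.** For $k=1$, the sums (3) are threshold networks. Their rates are closely related to the approximation of zonoids [11–14], and setting $k=1$ in our exponent gives the familiar $\frac12+\frac1{2(d-1)}$. Geuchen et al. [15] prove the sharp rate $H^{-r/(d-k)}$ for unrestricted $k$-variate ridge functions over a Sobolev class of order $r$. Such functions represent our linear target exactly, so the obstruction in Theorem 3 comes from scale invariance.

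**Techniques.** The integration by parts in Lemma 1 follows the idea of the Bayesian Cramér–Rao bound [16]. Theorem 2 uses Hermite coefficients, as in [7], the trace–rank inequality behind the Welch bound [17], and Maurey's averaging argument. The lower bound in Theorem 3 combines harmonic multipliers, as in [11], with polynomials that vanish on the ridge subspaces [18]. Its upper bound uses moment-preserving sampling [12, 14] and a multilevel sum in the style of Smolyak.

## Appendix B. Analysis at Standard Width

### B.1 A Lemma on Oblique Heads

**Lemma 1.** *Let $d=Hk$, $H\ge2$, $k\ge3$ and $\tau=d(H-1)/(k-2)$. Suppose that the matrix $V$ obtained by stacking $V_1,\dots,V_H$ is invertible. There are vector fields $t_1,\dots,t_H,Z$ with*

$$\sum_h\|t_h\|^2\le\tau,\qquad\|Z\|^2\le(2k-3)\tau,$$

*such that every regular circuit with these value matrices satisfies*

$$H-1=\sum_h\mathbb E\langle t_h,D_hf\rangle+\mathbb E\langle Z,x-f\rangle.\tag{4}$$

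The bounds do not depend on the conditioning of $V$.

### B.2 Proof of Lemma 1

*Conditional law.* Let $u_h=N(V_hx)$ and condition on $u=(u_1,\dots,u_H)$. The subspace

$$L=\{y:V_hy\in\mathbb Ru_h\text{ for all }h\}$$

has dimension $H$ and linear coordinates $r_h(y)=\langle u_h,V_hy\rangle$.

Under the substitution $y=V^{-1}(r_1u_1,\dots,r_Hu_H)$, Lebesgue measure on $\mathbb R^d$ becomes a constant times $\prod_hr_h^{k-1}\,dr_h\,du_h$. Given $u$, a standard Gaussian vector therefore has density proportional to $e^{-|y|^2/2}\prod_hr_h^{k-1}$ on the cone $\{y\in L:\text{all }r_h>0\}$. Its direction $x$ has density proportional to

$$p(x)=\prod_hr_h(x)^{k-1}$$

on the intersection $\Sigma$ of this cone with the unit sphere.

*Dual bases.* Put $x^{(h)}=V^{-1}(0,\dots,V_hx,\dots,0)\in L$, so that $x=\sum_hx^{(h)}$. Let $b_h\in L$ be the gradient of $\log r_h$ within $L$. Then $\langle b_h,x^{(j)}\rangle=\delta_{hj}$ and $\langle b_h,x\rangle=1$. The gradient of $\log r_h$ along $\Sigma$ is $t_h=b_h-x$, and $|t_h|^2=|b_h|^2-1$.

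Let $P_h$ be the orthogonal projection onto the row space of $V_h$. For $j\ne h$ we have $P_hx^{(j)}=0$, and hence $P_hx^{(h)}=P_hx$. The vector $P_hx/|P_hx|^2$ thus has inner product $\delta_{hj}$ with $x^{(j)}$. Its orthogonal projection onto $L$ must be $b_h$, so

$$|b_h|\le1/|P_hx|.$$

Unconditionally, $|P_hx|^2$ has law $\mathrm{Beta}(k/2,(d-k)/2)$, whose inverse moment is $(d-2)/(k-2)$. Therefore

$$\sum_h\|t_h\|^2\le H\,\frac{d-k}{k-2}=\tau.$$

*Integration by parts.* For a $C^1$ map $W$ from the cone to $\mathbb R^d$, let $\operatorname{div}W=\sum_i\langle e_i,\partial_{e_i}W\rangle$, where $(e_i)$ is an orthonormal basis of the tangent space of $\Sigma$. Taking the trace over $L$ in the dual bases and subtracting the radial term gives

$$\operatorname{div}W=\sum_h\langle b_h,\partial_{x^{(h)}}W\rangle-\langle x,\partial_xW\rangle=\sum_h\langle t_h,\partial_{x^{(h)}}W\rangle.\tag{5}$$

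The divergence theorem on the $(H-1)$-dimensional sphere, applied to $pW$, gives

$$\mathbb E[\operatorname{div}W\mid u]=\mathbb E[\langle W,Z\rangle\mid u],\tag{6}$$

where

$$Z=(H-1)x-(k-1)\sum_ht_h=(d-1)x-(k-1)\sum_hb_h.$$

We use (6) only for $W=Z$ and $W=x-f$. In both cases $|W|=O(1/\min_hr_h)$ and $p\operatorname{div}W$ is bounded, for fixed $u$. On the region $\{\min_hr_h>\eta\}$ the boundary term is $O(\eta^{k-2})$. It vanishes as $\eta\to0$, which justifies (6).

We have $\operatorname{div}x=H-1$. The derivative of $b_h$ on $L$ is $-b_hb_h^\top$, so $\operatorname{div}b_h=-|t_h|^2$. Taking $W=Z$ gives

$$\|Z\|^2=(d-1)(H-1)+(k-1)\sum_h\|t_h\|^2\le(k-2)\tau+(k-1)\tau.$$

Finally, $\partial_{x^{(h)}}f=D_hf$. Taking $W=x-f$ in (5) and (6) gives (4). ∎

### B.3 Proof of Theorem 1

**(a)** For a regular circuit with $V$ invertible, (4) and Cauchy–Schwarz give

$$H-1\le\sqrt\tau\,\big(\Gamma+\sqrt{2k-3}\,\mathrm{err}\big).$$

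Since $(H-1)^2/\tau=(1-1/H)(1-2/k)$, this is the claim.

If $V$ is singular, approximate it by invertible matrices with $\Psi$ fixed. Almost surely every $V_hx$ is nonzero, so $\Gamma$ and $\mathrm{err}$ converge by bounded convergence.

A decoupled circuit with finite error has the form $\psi(u)$, with $\psi$ square integrable for the law of $u$ on $(S^{k-1})^H$. Smooth functions are dense in this $L^2$ space, and each defines a regular circuit with $\Gamma=0$. The inequality passes to the limit.

**(b)** Let the $V_h$ select disjoint coordinate blocks, and put $\delta_h=H|V_hx|^2-1$. Then $\sum_h\delta_h=0$, and the Beta law gives

$$\mathbb E\delta_h^2=\frac{2(H-1)}{d+2}\le\frac{2(1-1/H)}{k}.$$

For a standard Gaussian $z$, we have $\delta_h=\mathbb E[\,|V_hz|^2/k-1\mid N(z)=x\,]$. By Jensen's inequality, $\mathbb E\delta_h^4\le12(k+4)/k^3\le28/k^2$.

Let $g$ have blocks $H^{-1/2}(1+\delta_h)^{\kappa/2}N(V_hx)$, and set $f=N(g)$. This is a power normalizer followed by one normalization, and it is regular. If $f^{(h)}$ is the component of $f$ in block $h$, then $D_hf=\kappa(I-ff^\top)f^{(h)}$. Hence

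$$\Gamma^2=\kappa^2\,\mathbb E\Big(1-\sum_h|f^{(h)}|^4\Big)\le\kappa^2(1-1/H).$$

For $a\in[0,1]$ and $\delta>-1$,

$$0\le1+a\delta-(1+\delta)^a\le\delta^2.\tag{7}$$

The left inequality is concavity. The right one follows from $(1+\delta)^a\ge(1+\delta)/(1+(1-a)\delta)$.

Using (7) with $a=\kappa/2$ and $a=1/2$,

$$\|g-x\|\le\frac{1-\kappa}{2}\|\delta_1\|+\|\delta_1^2\|.$$

Using it with $a=\kappa$ gives $0\le1-|g|^2\le H^{-1}\sum_h\delta_h^2$, so $\|f-g\|\le\|\delta_1^2\|$. The claim follows because $2\sqrt{28}<11$.

**(c)** The lower bound is (a) with $\Gamma=0$. For the upper bound, take $g$ as in (b) with $\kappa=0$. Then $|g|=1$ and

$$A_0:=\mathbb E\langle g,x\rangle=\sqrt H\,m_k/m_d.$$

The QKV-Norm circuit $A_0g$ has squared error $1-A_0^2$, and (1) gives the stated expansion. ∎

## Appendix C. Analysis for Many Heads

Throughout, $E_h$ is the row space of $V_h$ and $z$ is a standard Gaussian vector in $\mathbb R^d$. Functions of the form (3) are invariant under positive scaling of their input.

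### C.1 Proof of Theorem 2

**Lower bound.** Let $f$ have the form (3), and put $A=\mathbb E\langle f(x),x\rangle$. Its third Hermite coefficient is the tensor

$$T_{ijlm}=\mathbb E\big[f_i(z)\,(z_jz_lz_m-\delta_{jl}z_m-\delta_{jm}z_l-\delta_{lm}z_j)\big].$$

Head $h$ depends only on the projection of $z$ to $E_h$, so its contribution lies in $\mathbb R^d\otimes\mathrm{Sym}^3(E_h)$. View $T$ as a matrix with rows $(i,j)$ and columns $(l,m)$. Its rows lie in $\sum_h\mathrm{Sym}^2(E_h)$, so its rank is at most $R=Hk(k+1)/2$.

Since $\mathbb E|z|^3=(d+1)m_d$, its trace is

$$\operatorname{tr}T=\mathbb E\big[\langle f(z),z\rangle(|z|^2-d-2)\big]=-Am_d.$$

Consequently $\|T\|_F^2\ge A^2m_d^2/R$.

Let $T^\circ$ be the corresponding tensor for $AN(z)$. It has the same trace. By orthogonal invariance it is a multiple of

$$J_{ijlm}=\delta_{ij}\delta_{lm}+\delta_{il}\delta_{jm}+\delta_{im}\delta_{jl}.$$

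Every tensor $S$ that is symmetric in its last three indices satisfies $\langle S,J\rangle=3\operatorname{tr}S$, and $\|J\|_F^2=3d(d+2)$. Thus $T^\circ$ is the orthogonal projection of $T$ onto $J$. Bessel's inequality and $R\le d^2/6$ give

$$\|f-Ax\|^2\ge\frac16\|T-T^\circ\|_F^2\ge\frac{A^2m_d^2}{6}\Big(\frac1R-\frac3{d(d+2)}\Big)\ge\alpha A^2,$$

where $\alpha=m_d^2/(6Hk(k+1))$. It follows that

$$\mathrm{err}(f)^2=(1-A)^2+\|f-Ax\|^2\ge\frac{\alpha}{1+\alpha}.$$

The hypotheses imply $\alpha\le1/12$ and $d\ge6$, so $m_d^2\ge11d/12$ by (1). The last bound is therefore at least $11d/(78Hk(k+1))$, which exceeds the claimed value.

**Upper bound.** Take $g$ and $A_0$ from the proof of Theorem 1(c), with $d/k$ heads. This construction makes sense for every $k\mid d$, and (1) gives $A_0^2\ge1-1/(2k)$.

For a Haar orthogonal matrix $U$ and fixed $x$, the vector $A_0^{-1}U^\top g(Ux)$ has mean $x$. Its variance is $A_0^{-2}-1\le1/(2k-1)$. Average $\lfloor Hk/d\rfloor\ge Hk/(2d)$ independent copies. The expected squared error is at most $2d/(Hk(2k-1))$, so some realization achieves this bound. ∎

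### C.2 Lemmas for Theorem 3

From here to the end of Appendix C, constants depend only on $d$.

**Lemma 2.** *For every $n\ge1$,*

$$e(d,k,H)^2\ge\Bigg(1-H\,\frac{\binom{n+k-1}{k-1}}{\binom{n+d-1}{d-1}}\Bigg)\prod_{i=1}^n\Big(\frac{2i-1}{d+2i-1}\Big)^2.$$

For the construction, let $2\le k<d$ and $m=d-k+1$. Write $x=(y,w)\in\mathbb R^{k-1}\times\mathbb R^m$. For a $C^k$ function $G$ on $\mathbb R$ and $\theta\in S^{m-1}$, define

$$\Phi_{G,\theta}(x)=\frac{y_1}{|y|}\,G\Big(\frac{\langle\theta,w\rangle}{|y|}\Big),\qquad\|G\|_*=\max_{0\le j\le k}\ \sup_t\,(1+|t|)^j|G^{(j)}(t)|.$$

Let $\sigma$ be the uniform probability measure on $S^{m-1}$.

**Lemma 3.** *If $\|G\|_*<\infty$ and $0<\eta\le1$, there is a probability measure $\nu$ with at most $C\eta^{-(d-k)}$ atoms such that*

$$\Big\|\int\Phi_{G,\theta}\,d(\nu-\sigma)(\theta)\Big\|\le C\|G\|_*\,\eta^{d/2}.$$

**Lemma 4.** *Let $G_\infty(t)=(1+t^2)^{-m/2}$. For each $i\ge1$, there is a real linear combination $G_i$ of at most $Ci^2$ functions $(\lambda+t^2)^{-1/2}$, with $\lambda>0$, such that $\|G_\infty-G_i\|_*\le C2^{-di}$.*

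### C.3 Proof of Lemma 2

We construct a function orthogonal to every head. For a bounded, scale-invariant scalar function $g$, put $\tilde g(y)=\mathbb Eg(y+z)$. For a homogeneous polynomial $\psi$, put $\Lambda(g,\psi)=\psi(\nabla)\tilde g(0)$. We use three facts.

1. If $g$ depends only on the projection to a subspace on which $\psi$ vanishes, then $\Lambda(g,\psi)=0$. Indeed, $\tilde g$ depends only on the same projection.
2. If $Y$ is harmonic and homogeneous of degree $\ell$, then $\Lambda(g,Y)=\mathbb E|z|^\ell\cdot\mathbb E[g(x)Y(x)]$. This follows from the identity $Y(-\nabla)e^{-|y|^2/2}=Y(y)e^{-|y|^2/2}$.
3. If $\psi$ has degree $\ell$, then $\Lambda(g,|y|^2\psi)=-\ell\,\Lambda(g,\psi)$. To see this, note that $\mathbb Eg(y+\sqrt t\,z)=\tilde g(y/\sqrt t)$ solves the heat equation. Hence $\Delta\tilde g=-y\cdot\nabla\tilde g$, and we apply $\psi(\nabla)$ at $0$.

Suppose $\psi$ has degree $2n+1$ and vanishes on every $E_h$. Write its harmonic decomposition as $\psi=\sum_{j=0}^n|y|^{2(n-j)}Y_{2j+1}$. Facts 2 and 3, with $\mathbb E|z|^{\ell+2}=(d+\ell)\mathbb E|z|^\ell$, give

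$$\Lambda(g,\psi)=(-1)^n(2n-1)!!\,m_d\ \mathbb E[g(x)Z_\psi(x)],$$

where

$$Z_\psi=\sum_{j=0}^n(-1)^j\beta_jY_{2j+1},\qquad\beta_j=\prod_{i=1}^j\frac{d+2i-1}{2i-1}.$$

By Fact 1, $Z_\psi$ is orthogonal to every coordinate of every head. It has the same linear harmonic part as $\psi$, and $\|Z_\psi\|\le\beta_n\|\psi\|$.

The forms of degree $n$ on $\mathbb R^d$ make up a space of dimension $D=\binom{n+d-1}{d-1}$. Those vanishing on all $E_h$ form a subspace of dimension $D'\ge D-H\binom{n+k-1}{k-1}$. We may assume $D'>0$. Take an $L^2(S^{d-1})$-orthonormal basis $p_1,\dots,p_{D'}$ of this subspace, and set $q=D^{-1}\sum_ip_i^2$.

The squares of an orthonormal basis of the full space sum to $D$ on the sphere, by rotation invariance. Thus $0\le q\le1$ there, and $\mathbb Eq=D'/D$.

Apply the construction to each coordinate of $\psi(y)=q(y)\,y$. Then

$$\mathbb Eq=\mathbb E\langle Z_\psi,x\rangle=\mathbb E\langle Z_\psi,x-f\rangle\le\beta_n\sqrt{\mathbb Eq}\;\mathrm{err}(f),$$

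which proves the lemma. ∎

### C.4 Proof of Lemma 3

Assume $\|G\|_*=1$. Partition $S^{m-1}$ into at most $C\eta^{-(m-1)}$ cells of diameter at most $\eta$. Each has measure at most $C\eta^{m-1}$.

*Local polynomials.* Fix a cell and a point $\theta_0$ in it. Put $t_0=\langle\theta_0,w\rangle$ and $\rho=(|y|^2+t_0^2)^{1/2}$. The $k$th derivative of $t\mapsto G(t/|y|)$ is at most $(|y|+|t|)^{-k}$ in absolute value.

Where $\rho\ge2\eta$, replace this function by its Taylor polynomial of degree $k-1$ at $t_0$. Elsewhere, replace it by zero. We obtain a polynomial $\pi_\theta(x)$ in $\theta$, of degree less than $k$, such that throughout the cell

$$|\Phi_{G,\theta}(x)-\pi_\theta(x)|\le C\min\{1,(\eta/\rho)^k\}.$$

Since $\rho$ is the length of a $k$-dimensional projection of $x$, we have $\mathbb P(\rho\le a)\le Ca^k$. Summing over dyadic ranges of $\rho$ gives $\|\Phi_{G,\theta}-\pi_\theta\|\le C\eta^{k/2}$.

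*Sampling.* Replace the normalized measure on the cell by a finitely supported probability measure $\mu$. By independent sampling, this can be done with arbitrarily small $L^2$ change in the integral of $\Phi_{G,\theta}$.

The probability measures on $\operatorname{supp}\mu$ with the same moments of degree less than $k$ form a polytope. It has at most $C$ equality constraints, so each vertex has at most $C$ atoms. Write $\mu$ as the mean of a random vertex $\mu'$. Then

$$\int\Phi_{G,\theta}\,d(\mu'-\mu)=\int(\Phi_{G,\theta}-\pi_\theta)\,d(\mu'-\mu)$$

is a centered random element of $L^2$, with norm at most $C\eta^{k/2}$.

Choose the vertices independently and weight them by the measures of their cells. The expected squared norm of the total error is at most

$$C\eta^k\sum_{\rm cells}\sigma(\text{cell})^2\le C\eta^{k+m-1}=C\eta^d.$$

Some realization gives the required $\nu$. ∎

### C.5 Proof of Lemma 4

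For $a>0$, let $F_a(\lambda)$ be the function $t\mapsto(\lambda+t^2)^{-a}$. If $|\arg\lambda|\le\pi/4$ and $|\lambda|\ge1/2$, its $j$th derivative in $t$ is $O((|\lambda|+t^2)^{-a-j/2})$. Hence $\|F_a(\lambda)\|_*\le C_a|\lambda|^{-a}$. In the interior of this region, $F_a$ is holomorphic in the norm $\|\cdot\|_*$, with $F_a'=-aF_{a+1}$.

By finite differences, $F_{j+1/2}(\lambda)$ is therefore a limit of combinations of $j+1$ values of $F_{1/2}$ at positive arguments, for every real $\lambda\ge1$. This proves the lemma when $m$ is odd.

When $m$ is even, use

$$G_\infty=c_m\int_{\mathbb R}F_{(m+1)/2}(1+v^2)\,dv=c_m\int_{\mathbb R}F_{(m+1)/2}(\cosh^2u)\cosh u\,du.$$

On the strip $|\operatorname{Im}u|<\pi/8$, the last integrand is holomorphic with norm at most $Ce^{-|\operatorname{Re}u|}$. For a scalar function with these properties, the trapezoidal rule with step $\ell\le1$ has error at most $C'e^{-\pi^2/(4\ell)}$ [19, Theorem 5.1]. Applying bounded linear functionals gives the same estimate in $\|\cdot\|_*$.

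Take $\ell=1/(di)$ and discard the nodes with $|u|>di$. This leaves $O(i^2)$ nodes and error $O(2^{-di})$. At each node, approximate $F_{(m+1)/2}$ as closely as needed by $m/2+1$ values of $F_{1/2}$. ∎

### C.6 Proof of Theorem 3

**Lower bound.** In Lemma 2, take $n=\lceil CH^{1/(d-k)}\rceil$ with $C$ large enough that the first factor is at least $1/2$. Since

$$\beta_n\le\exp\Big(d\sum_{i\le n}\frac1{2i-1}\Big)\le C'n^{d/2},$$

the bound follows.

**Upper bound.** For positive definite $B$, the volume formula for an ellipsoid gives

$$\int(\theta^\top B\theta)^{-m/2}\,d\sigma(\theta)=(\det B)^{-1/2}.$$

With $B=I+ww^\top/|y|^2$, this yields

$$\int\Phi_{G_\infty,\theta}(x)\,d\sigma(\theta)=y_1\qquad\text{for }|x|=1,\ y\ne0.$$

If $G(t)=(\lambda+t^2)^{-1/2}$, then $\Phi_{G,\theta}$ is $\lambda^{-1/2}$ times the first coordinate of $N(\sqrt\lambda\,y,\langle\theta,w\rangle)$. It is therefore computed by one RMSNorm head of dimension $k$.

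Fix $n\ge1$ and set $G_0=0$. For $1\le i\le n$, apply Lemma 3 to $G_i-G_{i-1}$ with $\eta=2^{i-n}$, and add the results. By Lemma 4, the error in approximating $y_1$ is at most

$$C2^{-dn}+C\sum_{i=1}^n2^{-di}\,2^{(i-n)d/2}\le C'2^{-nd/2}.$$

The number of heads is at most

$$C\sum_{i=1}^ni^2\,2^{(n-i)(d-k)}\le C'2^{n(d-k)}.$$

Repeat this for each of the $d$ coordinates, and take the largest $n$ that the budget $H$ permits. If no $n$ is permitted, then $H$ is bounded and the zero circuit suffices. ∎

## Appendix D. Proof of Theorem 4

*Reduction to sums.* Condition on $x_s=\xi$, which fixes the queries. Put

$$F(x)=\big(\omega_h(x),\ \omega_h(x)N(V_hx)\big)_{h\le H}.$$

The output is a function of $\sum_{j<s}F(x_j)$. Define

$$(U_s,X_s)=\frac1{\sqrt{s-1}}\sum_{j<s}\big(F(x_j)-\mathbb EF,\ x_j\big).$$

Since $s\bar x=\sqrt{s-1}\,X_s+\xi$, there is a Borel map $\psi_s$ such that

$$s|\Psi_s-\bar x|^2=\frac{s-1}{s}\,|\psi_s(U_s)-X_s|^2.$$

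*Convergence in total variation.* We use Prokhorov's theorem (see [20]): for independent, identically distributed centered vectors with finite nonsingular covariance, the central limit theorem holds in total variation if some partial sum has a nonzero absolutely continuous component.

Let $\Theta$ be a maximal linearly independent family of coordinates of $(F-\mathbb EF,x)$, and write $x=N(z)$. The map $z\mapsto\Theta$ is smooth outside the kernels of the $K_h$ and $V_h$. This open set is connected, because each kernel has codimension at least two.

The images of the derivatives of $\Theta$ span its target space. Otherwise a nontrivial combination of its coordinates would be constant, and hence zero because it is centered. So for some $M$, the map $(z_1,\dots,z_M)\mapsto\sum_j\Theta(z_j)$ is a submersion at some point. Its law then has a nonzero absolutely continuous component.

Prokhorov's theorem applies to $\Theta$. Taking a linear image shows that $(U_s,X_s)$ converges in total variation to a centered Gaussian pair $(U,X)$ with the same covariance.

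*Reduction to a linear decoder.* The residual $R=X-\mathbb E[X\mid U]$ is a centered Gaussian vector independent of $U$. By Anderson's inequality, shifting $R$ cannot increase the probability that it lies in a centered ball. For every $B>0$, it follows that

$$\mathbb E|\psi_s(U_s)-X_s|^2\ge\mathbb E\min\{B,|\psi_s(U)-X|^2\}-o(1)\ge\mathbb E\min\{B,|R|^2\}-o(1).$$

Let $s\to\infty$ and then $B\to\infty$. The limit inferior is at least

$$\mathbb E|R|^2=\min_{T\text{ linear}}\|x-T(F-\mathbb EF)\|^2.$$

The function $T(F-\mathbb EF)$ is a sum of $H$ bounded, scale-invariant functions of $(K_hx,V_hx)\in\mathbb R^{2k}$. This minimum is therefore at least $e(d,2k,H)^2$. Fatou's lemma removes the conditioning on $\xi$.

*Standard width.* If $d=Hk$, $k\ge2$ and $H\ge15$, then $d/(2k)\le H\le d^2/(6k(2k+1))$. Theorem 2 with head dimension $2k$ gives $e(d,2k,H)^2\ge1/(32k+16)$. ∎

## Appendix E. Limitations

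First, our results assume isotropic tokens and concern one attention layer. Learned embeddings or earlier layers can produce distributions on which normalization loses less. We make no claim about training loss, and our bounds do not conflict with the empirical gains reported in [5].

Second, $\Gamma$ measures actual dependence on the scale of the value matrices. A uniform upper bound on the gradient is a weaker requirement. For example, the clipped value $v/\max\{1,|v|\}$ is bounded and copies exactly in its linear range, where it is as coupled as Pre-Norm.

Third, Theorems 2–4 assume exact scale invariance, as does the analysis in [5]. Only Theorem 1 covers a positive stabilizer $\epsilon$.

Finally, the construction in Theorem 3 does not control the size of the output weights. We also do not determine the optimal error between the ranges of Theorems 2 and 3 with constants uniform in $d$.
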